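# A Multi-Observer with Isolation Feedback: Sharp Bounds on the Number of Error Bursts under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times sensor attacks can mislead a real-time state estimator that remembers which sensors have lied. We consider noisy discrete-time nonlinear systems with Lipschitz outputs, in which a fixed set of at most $q<p/2$ of the $p$ sensors receives arbitrary additive attacks. The standard multi-observer needs a real-time observer for every $p-2q$ sensors. We allow these observers a delay of $\tau$ steps, and require real-time input-to-state stable observers only for every $p-r$ sensors, where $q\le r\le 2q$. A bound on the observer transients is assumed known. Let $N=\lfloor (r+1)/(r+1-q)\rfloor$. We construct estimators whose errors obey an attack-independent bound except during bursts of at most $\tau$ steps. Over the infinite horizon, there are at most $N-1$ bursts if no noise bound is known, and at most $\lfloor\log_2N\rfloor$ if one is known. Both numbers are optimal among deterministic estimators, in the worst case over plants. For $\tau=1$ and $L$ well-separated candidate noise bounds, the worst-case optimum is $\min\{N-1,\lfloor\log_2(LN)\rfloor\}$ to within two.

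**Keywords:** Nonlinear observers; multi-observer; sensor attacks; attack isolation; mistake bounds.

## 1. Introduction

A controller that receives measurements over a network must act on them before it can tell whether they are genuine. False data often become evident a few steps later, when the true state reaches other sensors. An attacker may therefore deceive the controller at the cost of revealing some of the sensors under its control. It is natural to ask how often this can be repeated.

For linear systems with $p$ sensors, exact state reconstruction under $q$ attacks requires observability from every $p-2q$ sensors [1,2]. The multi-observer of [2] compares the estimates produced by different subsets of sensors. Yang, Murguia, Kuijper, and Nešić [3] extended it to general nonlinear systems, assuming an Input-to-State Stable (ISS) observer for every set of at least $p-2q$ sensors. Continuous-time and unknown-input versions are given in [4,5], and [6,7] reduce the size of the bank or the cost of the search. These schemes provide error bounds that hold at every instant. Under actuator and sensor attacks, [8] reconstructs the state of a linear system with a delay.

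Two features of [3] motivate this manuscript. First, that paper also gives an algorithm for isolating attacked sensors, but the estimator never uses its output. Second, the estimator needs no noise bound, whereas the isolation algorithm does. We determine what is gained by feeding isolation back to the estimator, and how much of the gain depends on knowing the noise bound.

Isolation can be done late. We therefore let the observers driven by $p-2q$ sensors have a delay $\tau$, and require real-time observers only for sets of $p-r$ sensors, $q\le r\le2q$. We assume Lipschitz outputs, a fixed attacked set, and a known bound on the observer transients. For $r<2q$, this class contains plants on which no estimator is accurate at every instant, however small the noise. We show that the inaccurate instants can nevertheless be confined to a few *bursts* of at most $\tau$ steps. Table 1 gives their number in terms of $N=\lfloor(r+1)/(r+1-q)\rfloor$.

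| Knowledge of the noise | Bursts of the proposed estimators | Bursts that can be forced |
|---|---|---|
| None | $N-1$ | $N-1$ |
| One bound | $\lfloor\log_2N\rfloor$ | $\lfloor\log_2N\rfloor$ |
| $L$ candidate bounds, $\tau=1$ | $\min\{N-1,\lfloor\log_2(LN)\rfloor\}$ | $\min\{N-1,\lfloor\log_2(LN)\rfloor-2\}$ |

*Table 1. The last column holds for every deterministic estimator on an explicit linear plant, for small and well-separated noise bounds. If both $L>1$ and $\tau>1$, the logarithmic term of our upper bound is doubled.*

Thus, accepting $M$ bursts relaxes the classical condition $q<(r+1)/2$ to

$$q<\frac{M+1}{M+2}\,(r+1)\qquad\text{or}\qquad q<\bigl(1-2^{-M-1}\bigr)(r+1),$$

without and with a known noise bound, respectively. In the extreme case $r=q$, real-time observers are needed only for the sets that one would use if the attacked sensors were known. The two counts are then $q$ and $\lfloor\log_2(q+1)\rfloor$.

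The main idea is to make every failure expose attacked sensors. The closest earlier work we know is that of Nakahira and Mo [9]. For linear systems with a known noise bound, they permanently discard inconsistent local estimators, and obtain an $\mathcal H_\infty$ bound with a factor of order $\sqrt{\log\binom pq}$. Detected sensors are also discarded in [10]. Charging failures to exposed parties is the principle of player elimination in secure computation [11]. Our logarithmic bounds adapt the halving algorithm [12], whose mistake bound over all attacked sets would be $\log_2\binom pq$. They also use doubling weights, as in [13], and a comparison across noise levels in the spirit of [14]. To our knowledge, the counts in Table 1, which do not depend on $p$, and the exponential gap between the first two rows are new. All proofs are self-contained.

Section 2 fixes the notation. Section 3 states the problem and the isolation rule. Sections 4 and 5 present the estimators, Section 6 proves the lower bounds, and Section 7 concludes.

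## 2. Notation

We write $[p]=\{1,\dots,p\}$ and $[s]_+=\max\{s,0\}$. For a vector $v$, $|v|=\max_i|v_i|$, and $v^J$ is the subvector indexed by $J$. For a sequence, $\|v\|_\infty=\sup_{k\ge0}|v(k)|$. The cardinality of $J$ is $\operatorname{card}(J)$. A function on $[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing, and zero at zero. A function $\beta(s,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and decreases to zero in $t$. Ties are broken by any fixed rule.

## 3. Delayed Isolation of Attacked Sensors

Consider the system

$$x^+=F(x,u,w,d),\qquad y_i=h_i(x,u)+m_i+a_i,\quad i\in[p],\tag{1}$$

with state $x\in\mathbb R^n$, known input $u$, disturbance $d$, measurement noise $m$, and attack $a$. The initial state lies in a known set $X_0$. The input $w$ is unknown, takes values in a known set $\Omega$, and need not be small. It may be absent, as in [3]. We impose no regularity on $F$, and assume that

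$$|h_i(x,u)-h_i(x',u)|\le c|x-x'|$$

for all $i,x,x',u$ and a known constant $c$.

A *run* is a choice of $x(0)$ and of the sequences $u,w,d,m,a$. It *has noise bound* $\delta$ if $\|d\|_\infty\le\delta$ and $\|m\|_\infty\le\delta$. An *estimator* is any sequence of maps that produce $\hat x(k)$ from the values of $u$ and $y$ up to time $k$. Its error is $e(k)=\hat x(k)-x(k)$.

**Assumption 1.** In each run there is an unknown set $W\subset[p]$ with $\operatorname{card}(W)\le q<p/2$ such that $a_i(k)=0$ for all $i\notin W$ and $k\ge0$.

Fix a nonnegative sequence $b(k)\to0$, a nonnegative nondecreasing function $\gamma$, and $\beta\in\mathcal{KL}$. The sequence $b$ bounds the transients over $X_0$. We allow $\gamma(0)>0$, which covers practical observers.

**Definition 1** (Real-Time ISS Observer). A causal system driven by $(u,y^J)$ is a real-time ISS observer if its output $\hat x_J(k)$ at time $k$ satisfies, in every run,

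$$|\hat x_J(k)-x(k)|\le b(k)+\gamma(\|d\|_\infty)+\max_{0\le j\le k}\beta\bigl(|m^J(j)+a^J(j)|,k-j\bigr).\tag{2}$$

Inequality (2) is ISS with respect to measurement errors, written in the fading-memory form of [15]. It asks for no resilience, since the attack enters as ordinary noise.

**Definition 2** (Delayed Observer). A causal system driven by $(u,y^S)$ is an observer with delay $\tau$ if, at time $k+\tau$, it outputs a vector $\tilde x_S(k)$ such that

$$|\tilde x_S(k)-x(k)|\le b(k)+\gamma(\delta)\tag{3}$$

whenever the run has noise bound $\delta$ and $a^S\equiv0$.

For linear systems with unknown inputs, such observers are designed in [16].

**Assumption 2.** There are integers $\tau\ge1$ and $r$, $q\le r\le2q$, such that a real-time ISS observer is given for each $J\subseteq[p]$ with $\operatorname{card}(J)=p-r$, and an observer with delay $\tau$ is given for each $S\subseteq[p]$ with $\operatorname{card}(S)=p-2q$. The sequence $b$ is known.

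The restriction $r\ge q$ is natural, because the attacker can replace any $q$ outputs by zeros. Throughout, we put

$$g:=r+1-q,\qquad N:=\Bigl\lfloor\frac{r+1}{g}\Bigr\rfloor=1+\Bigl\lfloor\frac qg\Bigr\rfloor.\tag{4}$$

**Definition 3** (Bursts). Given a tolerance $\varepsilon(k)$, an instant $k$ is a *failure* if $|e(k)|>\varepsilon(k)$. The *number of bursts* of a run is the largest number of failures that are pairwise at least $\tau$ steps apart.

If there are $M$ bursts, all failures lie in $M$ windows of $\tau$ consecutive instants: start each window at the first failure not yet covered. In particular, the tolerance is met at all but $M\tau$ instants.

We use the following variant of the selection rule of [2,3]. Let $R\subseteq[p]$ and $0\le2t<\operatorname{card}(R)$. Suppose that a vector $z_S$ is given for each $S\subseteq R$ of cardinality $\operatorname{card}(R)-2t$. For each $I\subseteq R$ of cardinality $\operatorname{card}(R)-t$, define

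$$\pi_I:=\max_{S,S'\subseteq I}|z_S-z_{S'}|.$$

Take a set $I$ minimizing $\pi_I$ and any $S\subseteq I$, and put $\operatorname{sel}_{R,t}(z):=z_S$. The next proposition is the argument of [2,3].

**Proposition 1.** *Suppose that $\operatorname{card}(B\cap R)\le t$ and that $|z_S-x|\le\varepsilon$ for all $S$ disjoint from $B$. Then, $|\operatorname{sel}_{R,t}(z)-x|\le3\varepsilon$.*

**Proof:** Choose $\bar I\subseteq R\setminus B$ of cardinality $\operatorname{card}(R)-t$. The minimizer $I$ satisfies $\pi_I\le\pi_{\bar I}\le2\varepsilon$. The set $I\cap\bar I$ contains some $\bar S$ of cardinality $\operatorname{card}(R)-2t$. The selected vector is within $2\varepsilon$ of $z_{\bar S}$, which is within $\varepsilon$ of $x$. ∎

Apply this rule to the delayed observers, and record the largest residual of each sensor:

$$\begin{aligned}\tilde x(k)&:=\operatorname{sel}_{[p],q}\bigl((\tilde x_S(k))_S\bigr),\\ \rho_i(k)&:=\max_{0\le j\le k}\bigl[\,|y_i(j)-h_i(\tilde x(j),u(j))|-3c\,b(j)\bigr]_+ .\end{aligned}\tag{5}$$

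We set $\rho_i(k)=0$ for $k<0$. Both $\tilde x(k)$ and the *scores* $\rho_i(k)$ are available at time $k+\tau$. For a noise bound $\delta$, define the threshold and the set of isolated sensors

$$\theta(\delta):=\delta+3c\gamma(\delta),\qquad E(k,\delta):=\{i:\rho_i(k)>\theta(\delta)\}.$$

The set $E(k,\delta)$ is nondecreasing in $k$. Our tolerances will be multiples of $\epsilon(k,\delta):=\bar b(k)+\bar\gamma(\delta)$, where

$$\begin{aligned}\bar b(k)&:=3b(k)+\max_{0\le j\le k}\beta(12c\,b(j),k-j),\\ \bar\gamma(\delta)&:=3\gamma(\delta)+\beta(4\theta(\delta),0).\end{aligned}\tag{6}$$

Splitting the maximum at $j=k/2$ shows that $\bar b(k)\to0$. The function $\bar\gamma$ is nondecreasing, and is of class $\mathcal K$ if $\gamma$ is. Neither depends on the signals $a$ and $w$.

**Proposition 2.** *Let Assumptions 1–2 hold. In every run with noise bound $\delta$, and for all $k\ge0$:*

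*(i) $|\tilde x(k)-x(k)|\le3b(k)+3\gamma(\delta)\le\epsilon(k,\delta)$;*

*(ii) $E(k,\delta)\subseteq W$;*

*(iii) $|\hat x_J(k)-x(k)|\le\epsilon(k,\delta)$ for every $J$ of cardinality $p-r$ that is disjoint from $E(k,\delta)$.*

**Proof:** Item (i) follows from (3) and Proposition 1 with $B=W$. For $i\notin W$, it gives

$$|y_i(j)-h_i(\tilde x(j),u(j))|\le\delta+3c\,b(j)+3c\gamma(\delta).$$

Hence $\rho_i(k)\le\theta(\delta)$, which proves (ii).

For $i\notin E(k,\delta)$ and $j\le k$, (5) and (i) yield

$$|m_i(j)+a_i(j)|=|y_i(j)-h_i(x(j),u(j))|\le2\theta(\delta)+6c\,b(j).$$

Insert this in (2) and use $\beta(s+s',t)\le\beta(2s,0)+\beta(2s',t)$ to obtain (iii). ∎

Note that (iii) also covers sets containing attacked sensors, provided these have not yet lied by much. The difficulty is that the scores defining $E(k,\delta)$ arrive $\tau$ steps too late.

## 4. Multi-Observer Estimator (Unknown Noise Bound)

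Without a noise bound, the scores cannot be compared with a threshold, but they can be compared with each other. At time $k$, remove the $2q-r$ sensors with the largest scores $\rho_i(k-\tau)$. Let $R(k)$ be the set of remaining sensors, and define

$$\hat x(k):=\operatorname{sel}_{R(k),\,r-q}\bigl((\hat x_J(k))_{J\subseteq R(k)}\bigr).\tag{7}$$

This is well defined because $\operatorname{card}(R(k))-2(r-q)=p-r>0$. The estimator does not use $\delta$, $\gamma$, or $\beta$.

**Theorem 1.** *Let Assumptions 1–2 hold for system (1), and consider the estimator (5), (7). For every $\delta\ge0$ and every run with noise bound $\delta$, the number of bursts for the tolerance $3\epsilon(k,\delta)$ is at most*

$$\lfloor\operatorname{card}(W)/g\rfloor\le N-1.$$

*In particular, $\limsup_{k\to\infty}|e(k)|\le3\bar\gamma(\delta)$.*

**Proof:** Write $E(k)=E(k,\delta)$, and let $k$ be a failure. By Proposition 1 with $B=E(k)$ and Proposition 2(iii),

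$$\operatorname{card}(R(k)\cap E(k))\ge r-q+1=g.$$

Since $E(k)\subseteq W$, this is impossible if $r=2q$. If $r<2q$, at most $q-g=2q-r-1$ of the removed sensors belong to $W$. Hence one removed sensor is attack-free, and its score is at most $\theta(\delta)$.

No sensor of $R(k)$ has a larger score at time $k-\tau$, so $R(k)\cap E(k-\tau)=\emptyset$. Therefore,

$$\operatorname{card}(E(k))\ge\operatorname{card}(E(k-\tau))+g.$$

If $k_1<\dots<k_M$ are failures at least $\tau$ steps apart, monotonicity of $E$ gives $Mg\le\operatorname{card}(E(k_M))\le\operatorname{card}(W)$. The result follows from (4). ∎

The attacker chooses when the bursts occur, and Theorem 1 does not bound the error inside them. Suppose, however, that a rough estimate with a known error bound $\Delta(k)$ is available. Clipping each coordinate of $\hat x(k)$ to the box of radius $\Delta(k)$ around it creates no new failure, and gives $|e(k)|\le2\Delta(k)$ at all times. The same applies in Section 5.

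### 4.1 Application Examples

Fix any $p,q,r$ with $1\le q\le r\le2q<p$. In both examples, $X_0=\{0\}$ and $c=1$. Sensors $1,\dots,r+1$ are called *fine* and the others *coarse*. Every set of $p-r$ sensors contains a fine one.

**Example 1 (Transport Delay):** Consider the linear system with state $(x_0,\dots,x_\tau)$ and $\Omega=[-1,1]$,

$$x_0^+=w,\qquad x_j^+=x_{j-1}\ \ (1\le j\le\tau),\qquad h_i(x)=\begin{cases}x_0,&i\le r+1,\\x_\tau,&i>r+1.\end{cases}\tag{8}$$

A fine sensor gives the estimate $(y_i(k),\dots,y_i(k-\tau))$ of $x(k)$, with $y_i=0$ at negative times. A coarse sensor gives the delayed estimate $(y_i(k+\tau),\dots,y_i(k))$. Hence Assumption 2 holds with $b=0$, $\gamma(\delta)=\delta$, and $\beta(s,t)=2^{1-t/\tau}s$. By (6), $\epsilon(k,\delta)=35\delta$.

**Example 2 (Dead-Zone Sensors):** Consider the scalar system without unknown input

$$x^+=2x+u+d,\qquad h_i(x)=\begin{cases}x,&i\le r+1,\\x-\operatorname{sat}(x),&i>r+1,\end{cases}\tag{9}$$

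where $\operatorname{sat}$ is the projection onto $[-1,1]$. The reading of a fine sensor is a real-time estimate. For any $\tau\ge1$, every attack-free sensor gives the delayed estimate

$$2^{-\tau}\Bigl(y_i(k+\tau)-\sum_{j=0}^{\tau-1}2^{\tau-1-j}u(k+j)\Bigr),$$

whose error is at most $2^{-\tau}\bigl(1+\delta+(2^\tau-1)\delta\bigr)=\delta+2^{-\tau}$. Hence Assumption 2 holds with $b=0$, $\gamma(\delta)=\delta+2^{-\tau}$, and $\beta(s,t)=2^{-t}s$. By (6), $\epsilon(k,\delta)\le19(\delta+2^{-\tau})$. Predicting the delayed estimate forward would multiply its error bound by $2^\tau$ and lose this accuracy.

When $r<2q$, Theorem 3 below shows that in both examples no estimator has an error bound that holds at all instants, for all attacks, and tends to a limit below $1/2$. This is so for every noise bound $\delta>0$. In contrast, (7) has error at most $105\delta$ in Example 1, and at most $57(\delta+2^{-\tau})$ in Example 2, at all but $(N-1)\tau$ instants.

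## 5. Multi-Observer Estimator (Known or Partially Known Noise Bound)

Suppose now that $\gamma$, $\beta$, and a list of candidate noise bounds $\delta_1<\dots<\delta_L$ are known. We seek the accuracy associated with the smallest candidate that is valid for the run. The case $L=1$ is that of a known bound. We call $\ell\in[L]$ a *level* and write $E_\ell(k)=E(k,\delta_\ell)$.

A set $B\subseteq[p]$ *explains* $\xi\in\mathbb R^n$ at $(k,\ell)$ if

$$|\hat x_J(k)-\xi|\le2\epsilon(k,\delta_\ell)\quad\text{for all }J\text{ of cardinality }p-r\text{ with }J\cap B=\emptyset.$$

Every set of $r+1$ sensors explains every $\xi$, since it meets all $J$. For $\operatorname{card}(B)\le r+1$, define the *margin*

$$\mu(B):=\Bigl\lfloor\frac{r+1-\operatorname{card}(B)}g\Bigr\rfloor .$$

Level $\ell$ is *active* at time $k$ if, for all $0\le j\le k$, the set $E_\ell(j)$ has at most $q$ elements and explains $\tilde x(j)$ at $(j,\ell)$. Put $D_\ell(k):=\mu(E_\ell(k))$ if level $\ell$ is active at time $k$, and $D_\ell(k):=0$ otherwise. Then $D_\ell$ is nonincreasing, and $D_\ell(k)=N$ for $k<0$. By Proposition 2, a valid level is always active. Hence

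$$D_\ell(k)\ge1\ \text{ for all }k,\quad\text{if the run has noise bound }\delta_\ell.\tag{10}$$

At time $k$, the estimator uses the isolation results of a reference instant $k^-\le k-\tau$:

$$k^-:=\begin{cases}k-\tau,&\text{if }L=1\text{ or }\tau=1,\\(\lfloor k/\tau\rfloor-1)\tau-1,&\text{otherwise.}\end{cases}\tag{11}$$

If level $\ell$ is active at time $k^-$, let $C_\ell(k,\xi)$ be the largest margin of a set $B\supseteq E_\ell(k^-)$, $\operatorname{card}(B)\le r+1$, that explains $\xi$ at $(k,\ell)$. Otherwise, let $C_\ell(k,\xi)=0$. This number bounds the margin that would remain if $\xi$ turned out to be the delayed estimate. Two distant points cannot both keep more than half of the margin, as we show next.

**Proposition 3.** *For every level $\ell$, valid or not, and every $k\ge0$:*

*(i) $D_\ell(k)\le C_\ell(k,\tilde x(k))$;*

*(ii) if $|\xi-\xi'|>4\epsilon(k,\delta_\ell)$, then $C_\ell(k,\xi)+C_\ell(k,\xi')\le D_\ell(k^-)$.*

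**Proof:** If the level is not active at time $k$, (i) is trivial. Otherwise, it is active at $k^-$, and $B=E_\ell(k)$ is admissible in the definition of $C_\ell(k,\tilde x(k))$.

For (ii), we may assume that the level is active at $k^-$. Let $B$ and $B'$ attain the two margins. No $J$ of cardinality $p-r$ is disjoint from $B\cup B'$, since $\hat x_J(k)$ would be within $2\epsilon(k,\delta_\ell)$ of both points. Hence $\operatorname{card}(B\cup B')\ge r+1$. Because $B\cap B'\supseteq E_\ell(k^-)$,

$$\bigl(r+1-\operatorname{card}(B)\bigr)+\bigl(r+1-\operatorname{card}(B')\bigr)\le r+1-\operatorname{card}(E_\ell(k^-)).$$

Divide by $g$ and use $\lfloor s\rfloor+\lfloor s'\rfloor\le\lfloor s+s'\rfloor$. ∎

Different levels may favor different points. We arbitrate between them with weights $\omega_\ell(k)$, equal to $1$ for $k<0$. For $v\in\mathbb R^L$, let $\lambda_k(v)$ be the largest $s\in\{0,\dots,L\}$ such that

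$$2\sum_{\ell=1}^s\omega_\ell(k^-)\,v_\ell\le\sum_{\ell=1}^s\omega_\ell(k^-)\,D_\ell(k^-).\tag{12}$$

Decreasing the entries of $v$ cannot decrease $\lambda_k(v)$. We write $C(k,\xi)$ and $D(k)$ for the vectors stacked over the levels. The strategy is given in Algorithm 1.

---

**Algorithm 1.** Estimation with Weighted Isolation Feedback.

At each time $k\ge0$:

1. If $j:=k-\tau\ge0$, compute (5) and $D(j)$ for the instant $j$, and set
$$\omega_\ell(j):=\begin{cases}2\omega_\ell(j^-),&\ell\le\lambda_j(D(j)),\\ \omega_\ell(j^-),&\ell>\lambda_j(D(j)).\end{cases}$$
2. Return a point $\hat x(k)$ that minimizes $\lambda_k(C(k,\xi))$ over $\xi\in\mathbb R^n$.

---

Step 2 is a finite search. Consider the boxes of radius $2\epsilon(k,\delta_\ell)$ around the points $\hat x_J(k)$. Moving $\xi$ to the lowest corner of the intersection of the boxes that contain it does not decrease any $C_\ell$, so only such corners need be examined.

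**Theorem 2.** *Let Assumptions 1–2 hold for system (1), and consider Algorithm 1. For every $\ell\in[L]$ and every run with noise bound $\delta_\ell$, the number of bursts for the tolerance $5\epsilon(k,\delta_\ell)$ is at most $\lfloor\log_2(LN)\rfloor$ if $L=1$ or $\tau=1$, and at most $2\lfloor\log_2(LN)\rfloor$ otherwise.*

**Proof:** Define $\Phi(k):=\sum_{l=1}^L\omega_l(k)D_l(k)$. Apply (12) to the levels $l\le\lambda_k(D(k))$, and $D_l(k)\le D_l(k^-)$ to the others. This gives $\Phi(k)\le\Phi(k^-)$ for $k\ge0$. Since $\Phi=LN$ at negative times, (10) yields

$$\omega_\ell(k)\le LN\quad\text{for all }k.\tag{13}$$

Next, we show that every failure $k$ satisfies

$$\lambda_k(D(k))\ge\ell.\tag{14}$$

Suppose that $\lambda_k(D(k))<\ell$. By Step 2 and Proposition 3(i),

$$\lambda_k(C(k,\hat x(k)))\le\lambda_k(C(k,\tilde x(k)))\le\lambda_k(D(k))<\ell.$$

Thus (12) with $s=\ell$ is violated by both $C(k,\hat x(k))$ and $C(k,\tilde x(k))$. Adding the two strict inequalities, we find a level $l\le\ell$ with

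$$C_l(k,\hat x(k))+C_l(k,\tilde x(k))>D_l(k^-).$$

By Proposition 3(ii), $|\hat x(k)-\tilde x(k)|\le4\epsilon(k,\delta_l)\le4\epsilon(k,\delta_\ell)$. Proposition 2(i) then gives $|e(k)|\le5\epsilon(k,\delta_\ell)$, so $k$ is not a failure. This proves (14). It remains to count.

If $\tau=1$, the sequence $\omega_\ell$ is nondecreasing and, by (14), doubles at each failure. The bound follows from (13).

If $L=1$, (14) reads $2D_1(k)\le D_1(k-\tau)$. The sequence $D_1$ is nonincreasing and lies in $[1,N]$. Hence at most $\lfloor\log_2N\rfloor$ failures are pairwise at least $\tau$ steps apart.

In the remaining case, let $T_i=\{i\tau,\dots,k_i\}$ with $k_i=(i+1)\tau-1$. By (11), $k^-=k_{i-2}$ for all $k\in T_i$, so the function $\lambda_k$ is the same throughout $T_i$. If $T_i$ contains a failure, (14) and monotonicity of $D$ give $\lambda_{k_i}(D(k_i))\ge\ell$. Hence $\omega_\ell(k_i)=2\omega_\ell(k_{i-2})$. By (13), this happens for at most $\lfloor\log_2(LN)\rfloor$ even indices $i$, and at most as many odd ones. Failures at least $\tau$ steps apart lie in different blocks, and the result follows. ∎

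For instance, take either example with $p=15$ and $q=r=7$, so that $N=8$. Used as in [3], the real-time observers tolerate three attacked sensors. With isolation feedback they tolerate seven, at the cost of at most seven bursts without a noise bound and at most three with one.

If the noise amplitude is only known to lie in $[\delta_{\min},\delta_{\max}]$, a list with ratio two has $L=1+\lceil\log_2(\delta_{\max}/\delta_{\min})\rceil$. The number of extra bursts is then doubly logarithmic in $\delta_{\max}/\delta_{\min}$.

## 6. Lower Bounds for Arbitrary Estimators

We now consider all deterministic estimators, with no restriction on structure or memory. Let $\Gamma$ be any nonnegative nondecreasing function, which represents the claimed noise gain. A list of noise bounds is *separated* for $\Gamma$ if

$$0<\delta_1<\dots<\delta_L<\delta_{L+1}:=1,\qquad\delta_{\ell+1}>2\Gamma(\delta_\ell),\quad\ell\in[L].\tag{15}$$

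The attack below exploits the fact that a lie at one level can pass for noise at a higher level. It first builds up the record of one group of sensors, and then sets that group against all the others with a much larger signal.

**Theorem 3.** *Consider system (8) or (9), any deterministic estimator, any nonnegative sequence $\eta(k)\to0$, and a list satisfying (15). There exist $\ell\in[L]$ and a run with noise bound $\delta_\ell$, satisfying Assumption 1, in which the number of bursts for the tolerance $\eta(k)+\Gamma(\delta_\ell)$ is at least*

$$M:=\max\Bigl\{\lfloor\log_2N\rfloor,\ \min\bigl\{N-1,\lfloor\log_2(LN)\rfloor-2\bigr\}\Bigr\}.$$

**Proof:** Since $Ng\le r+1$, we can choose $N$ disjoint *groups* of $g$ fine sensors. We construct the inputs and the sensor reports first, and specify the attacked set afterwards.

*Step 1 (Rounds).* The construction consists of finitely many rounds. Outside them, $w=d=0$ and every sensor reports its true output. A round starts at $x=0$. It has a *rank* $s\in[L]$, a family $P$ of groups, and a final instant $k$. Put $\alpha=\delta_{s+1}\le1$.

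During the round, $u=0$. The plant either rests at zero or receives the following excitation:

- for (8), $w(k-1)=\alpha$;
- for (9), $d(k-t-1)=2^{-t}\alpha$, where $t\ge0$ is an integer with $2^{-t}\le\delta_1$.

Under the excitation, the true output $v(j)$ of the fine sensors stays in $[0,\alpha]$ during the round, and $v(k)=\alpha$. In both cases, the true coarse outputs are zero throughout the round, including at time $k$.

Let the sensors of the groups in $P$ report $v(j)$ during the round, and let all other sensors report zero. The data up to time $k$ do not depend on whether the excitation is applied, so neither does $\hat x(k)$. Its first coordinate is at distance at least $\alpha/2$ from $0$ or from $\alpha$. Choose between rest and excitation so that

$$|e(k)|\ge\delta_{s+1}/2.\tag{16}$$

We say that the groups whose reports were true *win* the round. These are either the groups in $P$ or all the other groups. Every false report is wrong by at most $\delta_{s+1}$.

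After the round, the state returns to zero, by itself for (8) and through $u(k+1)=-2x(k+1)$ for (9). We place the final instants of the rounds at least $\tau$ steps apart. We also place them so late that $\eta(k)<\delta_{s+1}/2-\Gamma(\delta_s)$ for all $s\in[L]$, which is possible by (15).

*Step 2 (From rounds to a run).* Suppose that a group $G$ wins every round of rank at least $\ell$. Its reports are then always within $\delta_\ell$ of the truth, and we attribute these deviations to $m$. The coarse sensors are exact, and $\|d\|_\infty\le\delta_1$. Let $W$ consist of the $r+1-g=q$ fine sensors outside $G$, and attribute their deviations to $a$.

This gives a run with noise bound $\delta_\ell$ that satisfies Assumption 1 and generates the constructed data. By (16), each round of rank at least $\ell$ ends in a failure. It therefore suffices to produce $G$ and $\ell$ with at least $M$ such rounds.

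*Step 3 (The strategy).* For integers $0\le j<\nu$, define

$$\Lambda(j,\nu):=\begin{cases}1,&2^j\le\nu,\\ \Lambda(j-1,\nu)+\Lambda(j-1,\nu-1),&2^j>\nu.\end{cases}$$

We prove the following claim by induction on $j$.

*Let $\mathcal A$ be a family of $\nu$ groups, and let $\mathcal L$ be an interval of $\Lambda(j,\nu)$ levels. After any previous rounds, one can play finitely many new rounds, with ranks in $\mathcal L$, such that for some $G\in\mathcal A$ and $\ell\in\mathcal L$ there are at least $j$ new rounds of rank at least $\ell$, and $G$ wins every new round of rank at least $\ell$.*

If $2^j\le\nu$, select $2^j$ groups of $\mathcal A$ and play $j$ rounds at the only available rank. In each round, let $P$ be half of the selected groups that have won all the new rounds so far. One selected group wins all $j$ rounds. This case includes $j=0$.

If $2^j>\nu$, split $\mathcal L$ into a lower interval of $\Lambda(j-1,\nu)$ levels and an upper interval of $\Lambda(j-1,\nu-1)$ levels. Apply the induction hypothesis to $\mathcal A$ on the lower interval, obtaining a pair $(G,\ell)$. Then play one round at the highest rank of $\mathcal L$, with $P=\{G\}$. If $G$ wins, the pair $(G,\ell)$ proves the claim.

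If $G$ loses, every group in $\mathcal A\setminus\{G\}$ wins that round. Apply the induction hypothesis to this family on the upper interval, obtaining $(G',\ell')$. The rounds played on the lower interval have rank below $\ell'$. The single round against $G$ has rank at least $\ell'$ and was won by $G'$. Hence $(G',\ell')$ proves the claim.

*Step 4 (The number of levels).* For $0\le j<\nu$, let

$$f(j,\nu):=2\int_0^1(1+t)^j\,t^{\nu-j-1}\,dt .$$

Then $f(j,\nu)=f(j-1,\nu)+f(j-1,\nu-1)$ for $j\ge1$. Since $t\le(1+t)/2$, the integrand lies between $2^jt^{\nu-1}$ and $2^j((1+t)/2)^{\nu-1}$. Therefore,

$$2^{j+1}/\nu\le f(j,\nu)\le2^{j+2}/\nu.$$

By induction on $j$, we have $\Lambda(j,\nu)\le f(j,\nu)$ whenever $j<\nu<2^{j+1}$. Indeed, if $2^j\le\nu$, then $\Lambda(j,\nu)=1<2^{j+1}/\nu$. If $\nu<2^j$, the induction hypothesis applies to both terms of the recursion. Consequently, for all $j<\nu$,

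$$\Lambda(j,\nu)\le\max\{1,\,2^{j+2}/\nu\}.$$

The number $M$ satisfies $M<N$, and either $2^M\le N$ or $2^{M+2}\le LN$. In both cases, $\Lambda(M,N)\le L$. Step 3 with $(j,\nu)=(M,N)$, followed by Step 2, completes the proof. ∎

If $r<2q$, then $N\ge2$ and $M\ge1$. Taking $L=1$ and a constant $\Gamma<1/2$ proves the impossibility statement of Section 4.1. Combining the three theorems gives the optimal counts.

**Corollary 1.** *Consider system (8) under Assumption 1, and let $\Gamma\in\mathcal K$ satisfy $\Gamma(\delta)\ge175\delta$. For runs with noise bound $\delta$, use the tolerance $\Gamma(\delta)$. The smallest number of bursts that a deterministic estimator can guarantee is:*

*(i) exactly $N-1$, if the guarantee must hold for all $\delta>0$ simultaneously;*

*(ii) exactly $\lfloor\log_2N\rfloor$, if it must hold for one given $\delta>0$ with $\Gamma(\delta)<1/2$;*

*(iii) between $V-2$ and $V:=\min\{N-1,\lfloor\log_2(LN)\rfloor\}$, if $\tau=1$ and it must hold for every $\delta$ in a given list satisfying (15).*

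**Proof:** In Example 1, $3\epsilon(k,\delta)\le5\epsilon(k,\delta)=175\delta$, so Theorems 1 and 2 give the upper bounds. Theorem 3 gives the lower bounds in (ii) and (iii). For (i), take $L=2^{N+1}$. Since $\Gamma\in\mathcal K$, we can choose $\delta_L,\delta_{L-1},\dots,\delta_1$ in turn so that (15) holds. Theorem 3 then forces $N-1$ bursts. ∎

Item (i) holds for arbitrarily large class $\mathcal K$ gains. Hence the exponential gap between (i) and (ii) cannot be closed by accepting a worse noise gain.

## 7. Conclusion

Building on the multi-observer of [2,3], we have fed delayed attack isolation back into real-time estimation. For nonlinear systems with Lipschitz outputs, a fixed attacked set, and a known transient bound, real-time ISS observers for every $p-q$ sensors and delayed observers for every $p-2q$ sensors give an attack-independent error bound outside finitely many bursts. Over the whole range $q\le r\le2q$, the worst-case optimal number of bursts for deterministic estimators is $N-1$ without a noise bound and $\lfloor\log_2N\rfloor$ with one. For a separated list of candidate bounds, our results leave an additive gap of two when $\tau=1$, and a further factor of two when $\tau>1$. Closing these gaps and treating randomized estimators remain open.
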